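\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,enumerate,fullpage,hyperref}

\newcommand\minf{m_{\mathrm{inf}}}
\newcommand\muni{m_{\mathrm{uni}}}
\newcommand\eps{\varepsilon}
\newcommand\Erw{\mathbb E}
\newcommand\pr{\mathbb P}
\newcommand\G{\boldsymbol G}
\newcommand\dd{\,\mathrm d}
\newcommand\whp{w.h.p.}
\newcommand\Whp{W.h.p.}
\newcommand\score{\mathrm{sc}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\begin{document}

\title{Sharp thresholds for group testing with an unknown number of infections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Group testing asks for the $k$ infected members of a population of size $n$, using noiseless tests that reveal whether a pool contains an infected individual.
For $k=n^{\theta+o(1)}$ with $0<\theta<1$ the optimal number $\minf$ of non-adaptive tests is known to first order, but the designs that attain it are tuned to $k$.
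How many tests are needed if the pools must be fixed without knowing $k$, so that the only remaining decision is when to stop?
We determine the sharp threshold. It is explicit, and numerically it lies between $1.22\,\minf$ and $1.25\,\minf$.
A single random sequence of pools attains it for all $\theta$ at once, and no sequence beats it throughout a range of $k$ of unbounded ratio.
We also determine the threshold when $k$ is known up to a fixed factor $R$; the case $R=1$ is the threshold of Coja-Oghlan, Gebhard, Hahn-Klimroth and Loick.
Both results come from extending their theorem to a criterion for designs with $O(k\log n)$ pools of arbitrary sizes.
Spatially coupled sequences attain both thresholds with polynomial time decoding.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background and motivation}
In Dorfman's group testing problem~\cite{Dorfman} an unknown set $S$ of $k$ out of $n$ individuals is infected.
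A test is applied to a set of individuals, its pool, and is positive iff the pool meets $S$.
As usual we take $S$ to be a uniformly random $k$-set, where $k=n^{\theta+o(1)}$ for a fixed $0<\theta<1$.
We wish to recover $S$ with high probability (\whp) from pools that are chosen before any result is seen.

Aldridge, Johnson and Scarlett~\cite{AJS16,JAS19} studied the design $\G(n,m,\Delta)$, in which each individual draws $\Delta$ of the $m$ tests uniformly and independently.
Coja-Oghlan, Gebhard, Hahn-Klimroth and Loick~\cite[Theorem~1.1]{CGHL} proved that for $k\sim n^\theta$ and the best choice of $\Delta$ this design has the sharp threshold
\begin{equation*}
\minf=\max\Big\{\frac{1-\theta}{\log2},\frac{\theta}{\log^22}\Big\}\,k\log n .
\end{equation*}
They later showed that no other design has a smaller threshold, and that a spatially coupled design reaches $\minf$ with polynomial time decoding~\cite{Optimal}.

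These results assume that the designer knows $k$ up to a factor $1+o(1)$, because the pools should have size about $(n/k)\log 2$.
The decoder can do without this knowledge~\cite[Proposition~3.5]{CGHL}, but the design cannot.
A design built for an upper bound on $k$ is expensive even if the true $k$ is far smaller.

In this paper we remove the assumption.
A \emph{schedule} is a sequence $a_1,a_2,\ldots$ of pools, possibly random, which is fixed in advance and is independent of $S$.
A \emph{design} is a finite schedule.
A \emph{procedure} knows the schedule, reads the test results in order, stops after some number $T$ of tests and outputs a set.
Thus the results never influence the pools or their order.
This is the situation when pools are prepared beforehand, or when the users of a shared channel follow fixed transmission patterns until they are told to stop.
The obvious schedule concatenates optimal designs for the guesses $1,2,4,\ldots$ of $k$ and decodes each separately, at a cost of up to about $4\minf$.
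We find the optimal cost.

\subsection{The information-theoretic threshold}
The \emph{load} of a test $a$ is $\nu_a=k|a|/n$, the expected number of its infected members. Let
\begin{equation*}
h(\nu)=\nu e^{-\nu}-(1-e^{-\nu})\log(1-e^{-\nu}),\qquad g(\nu)=-\nu\log(1-e^{-\nu}),\qquad h(0)=g(0)=0 .
\end{equation*}
The first function is the entropy of a test of load $\nu$.
The second measures how much such a test helps to separate the infected individuals from each other.
For a function $f$ put $\bar f(\nu)=\int_0^1f(\nu/z)\dd z$, and define
\begin{equation}\label{eq_uni}
c_\infty(\theta)=\min_{\nu>0}\max\Big\{\frac{1-\theta}{\bar h(\nu)},\frac{\theta}{\bar g(\nu)}\Big\},\qquad \muni=c_\infty(\theta)\,k\log n .
\end{equation}

\begin{theorem}\label{Thm_uni}
\begin{enumerate}[(i)]
\item There is a random schedule that depends on $n$ only, and for each $\eps>0$ a procedure that is given neither $k$ nor $\theta$, with the following property.
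For every $0<\theta<1$ and every $k=n^{\theta+o(1)}$, \whp\ the procedure outputs $S$ and $T\le(1+\eps)\muni$.
Moreover, $\Erw[T]\le(1+\eps)\muni$ for large $n$.
\item Let $0<\theta<1$ and let $K,K'=n^{\theta+o(1)}$ satisfy $K'/K\to\infty$.
Let $k=\lceil x\rceil$, where $\log x$ is uniform on $[\log K,\log K']$.
Consider any random schedule independent of $k$ and any procedure, which may even be told $k$.
For every fixed $0<\lambda<1$,
\[\pr[\text{the output is $S$ and }T\le\lambda\muni]\le\lambda+o(1).\]
If the output is $S$ \whp, then $\Erw[T/\muni]\ge1-o(1)$.
\end{enumerate}
\end{theorem}

Numerically, $\bar h$ has maximum $0.558$ at $\nu\approx0.283$, and $\bar g$ has maximum $0.392$ at $\nu\approx0.275$.
Hence
\[\muni\approx\max\{1.79(1-\theta),2.55\,\theta\}\,k\log n,\qquad\text{while}\qquad\minf\approx\max\{1.44(1-\theta),2.08\,\theta\}\,k\log n.\]
So complete ignorance of $k$ costs between $22\%$ and $25\%$ more tests. The proofs do not use these numerical values.

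The next theorem interpolates between $\minf$ and $\muni$.
For $R\ge1$ let $c_R(\theta)$ be the infimum of all $c$ for which there is a step function $p:[0,cR]\to[0,\infty)$, with finitely many steps, such that
\begin{equation}\label{eq_R}
\int_0^{cx}h(xp(t))\dd t\ge(1-\theta)x\quad\text{and}\quad\int_0^{cx}g(xp(t))\dd t\ge\theta x\qquad\text{for all }1\le x\le R .
\end{equation}

\begin{theorem}\label{Thm_R}
Fix $0<\theta<1$, $R\ge1$ and $0<\eps<1$. Let $K=n^{\theta+o(1)}$ be an integer and let $I=\{K,\ldots,\lceil RK\rceil\}$.
\begin{enumerate}[(i)]
\item There are a random schedule and a procedure, which depend on $I$ but not on $k$, such that for every $k\in I$ \whp\ the output is $S$ and $T\le(1+\eps)c_R(\theta)k\log n$.
\item There is $\delta>0$ such that for large $n$ and every random schedule, for some $k\in I$ every algorithm that is given $k$ and the first $(1-\eps)c_R(\theta)k\log n$ results fails with probability at least $\delta$.
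\item We have $c_1(\theta)k\log n=\minf$ and $\frac{\log R}{1+\log R}\,c_\infty(\theta)\le c_R(\theta)\le c_\infty(\theta)$.
\end{enumerate}
\end{theorem}

A good schedule must mix pools of different sizes, because it serves many values of $k$.
We therefore need a version of \cite[Theorem~1.1]{CGHL} for arbitrary pool sizes.
For a design $G$ let
\begin{equation}\label{eq_Phi}
\Phi=\min\Big\{\frac{\sum_{a\in G}h(\nu_a)}{(1-\theta)k\log n},\ \frac{\sum_{a\in G}g(\nu_a)}{\theta k\log n}\Big\}.
\end{equation}
A \emph{stack} is a concatenation of independent designs $\G(n,m_b,\Delta_b)$, called its \emph{blocks}.
For a stack we evaluate \eqref{eq_Phi} by giving each test of block $b$ the nominal load $\nu_b=k\Delta_b/m_b$.
By Lemma~\ref{Lem_nominal} below, \whp\ this changes $\Phi$ by only $o(1)$.

\begin{theorem}\label{Thm_crit}
Let $0<\theta<1$, $k=n^{\theta+o(1)}$ and $\eps>0$, and consider designs with $O(k\log n)$ tests.
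\begin{enumerate}[(i)]
\item For any stack with $\Phi\ge1+\eps$, \whp\ $S$ is the only set of size at most $k$ that produces the observed results.
\item For any fixed design, every algorithm outputs $S$ with probability at most $\Phi+o(1)$, even if it is given $k$.
If $\Phi\le1-\eps$ and every individual joins at most $\log^{O(1)}n$ tests, then this probability is $o(1)$.
\end{enumerate}
\end{theorem}

Both $h$ and $g$ peak at $\nu=\log2$, with values $\log2$ and $\log^22$.
Hence $\Phi\le m/\minf$ for a design with $m$ tests, with asymptotic equality for a single block with $\Delta=\lceil(m/k)\log2\rceil$.
In this way the one-block case gives back \cite[Theorem~1.1]{CGHL}.
The degree condition in (ii) cannot be dropped.
Indeed, if we add the same $n/k$ individuals to all pools of a nearly optimal design, then $\Phi$ falls below $1$, yet recovery succeeds with probability about $1/e$.

\subsection{Efficient algorithms}
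The procedures behind Theorems~\ref{Thm_uni} and~\ref{Thm_R} search for a smallest set that explains the results, which takes exponential time.
A modified schedule avoids this.

\begin{theorem}\label{Thm_alg}
The guarantees of Theorem~\ref{Thm_uni}(i) and Theorem~\ref{Thm_R}(i) can be achieved by randomised procedures that run in time polynomial in $n$.
For Theorem~\ref{Thm_uni}(i) the schedule then depends on $n$ and $\eps$, but still not on $k$ or $\theta$.
\end{theorem}

\subsection{Discussion and related work}
The closest earlier results are those of \cite{CGHL,Optimal}; see \cite{Survey} for a survey.
Bay, Price and Scarlett~\cite{BPS} extended the optimal threshold to all sparsity regimes.
Thresholds have also been studied for noisy tests~\cite{CS}, under degree constraints~\cite{Sparse,TTS} and for threshold tests~\cite{HMR}.
The designs in these papers are chosen as a function of $k$.

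For unknown $k$ there is a literature on competitive group testing~\cite{DH} and on estimating $k$ before the main round of tests~\cite{DM,FJOPS}.
There, later pools depend on earlier results.
With such a preliminary round one can estimate $k$ and then get by with $(1+o(1))\minf$ tests.
Theorem~\ref{Thm_uni} shows that the freedom to stop is strictly weaker, for every $\theta$.
We are not aware of an earlier sharp threshold for schedules.
Our schedule uses pools whose size decays like $1/t$ at time $t$.
The same decay appears in the rateless set reconciliation scheme of Yang, Gilad and Alizadeh~\cite{YGA}, which uses linear measurements.

The proofs borrow several ideas.
The split into small and large overlaps and the rigidity argument in Section~\ref{Sec_upper} come from \cite{CGHL}; we replace the moment computation of that paper by a symmetry bound that works block by block.
The use of positive correlation to find disguised individuals is due to \cite{Aldridge,MTT}, and the removal of large tests and of individuals of high degree follows \cite{Optimal}.
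Comparing the results with a product measure is a standard way to prove strong converses; see \cite{Johnson}.
Averaging over a logarithmic scale is familiar from online bidding~\cite{CKNY}.
Finally, Section~\ref{Sec_alg} adapts the spatial coupling, the weighted score and the clean-up phase of \cite{Optimal} to tests of unequal loads.

\subsection{Notation}
The population is $V=\{1,\ldots,n\}$ and logarithms are natural.
Asymptotic notation refers to $n\to\infty$, and implied constants may depend on fixed parameters such as $\theta$ and $\eps$.
We assume $\eps\le1$.
Our statements hold for arbitrary sequences of designs and of values $k=n^{\theta+o(1)}$, so their error terms are uniform over the families to which we apply them.
A set is \emph{consistent} if it produces the same results as $S$.
A test is \emph{private} to $v\in S$ if $v$ is its only infected member.
We use the Harris, Efron--Stein, Azuma--Hoeffding and bounded differences inequalities in their standard forms~\cite{BLM}.

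\section{Getting started}

We collect four elementary facts, whose proofs are in the appendix.
Let $\psi(\nu)=e^\nu h(\nu)$.

\begin{lemma}\label{Lem_fun}
\begin{enumerate}[(1)]
\item The function $\psi$ is concave, $\psi(0)=0$ and $\psi'(\nu)=-e^\nu\log(1-e^{-\nu})$.
For $s\ge1$ we have $\psi(\nu/s)\le\psi(\nu)(1+\log s)/s$.
\item Let $f\in\{h,g\}$. Then $f$ is strictly increasing on $[0,\log2]$ and strictly decreasing on $[\log2,\infty)$.
Further, $f(\nu)/\nu$ is decreasing, $e^\nu f(\nu)$ is increasing, and $f((1+o(1))\nu)=f(\nu)+o(1)$ uniformly in $\nu$.
\end{enumerate}
\end{lemma}

The next lemma limits what a single pool can contribute to all values of $k$ beyond a given one.

\begin{lemma}\label{Lem_dual}
For $0\le\theta\le1$ the minimum in \eqref{eq_uni} is attained at a unique point $\nu_*(\theta)\in(0,\log2]$.
The functions $c_\infty$ and $\nu_*$ are positive and continuous on $[0,1]$.
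For $0<\theta<1$ there is a convex combination $f_\theta$ of $h/(1-\theta)$ and $g/\theta$ such that
\begin{equation}\label{eq_dual}
\int_{x_0}^\infty\frac{f_\theta(xp)}{x^2}\dd x\le\frac1{c_\infty(\theta)\,x_0}\qquad\text{for all }x_0>0,\ p\ge0 .
\end{equation}
\end{lemma}

\begin{lemma}\label{Lem_bins}
Throw $N\ge n^{\Omega(1)}$ balls independently and uniformly into $w\ge1$ bins.
With probability $1-n^{-\omega(1)}$ the fraction of empty bins is within $n^{-\Omega(1)}$ of $e^{-N/w}$, uniformly in $w$.
\end{lemma}

\begin{lemma}\label{Lem_nominal}
For a stack with $O(k\log n)$ tests and $f\in\{h,g\}$, \whp\ $\sum_af(\nu_a)=\sum_bm_bf(\nu_b)+o(k\log n)$.
\end{lemma}

\section{The information-theoretic upper bound}\label{Sec_upper}

\subsection{Stacks}
We first prove Theorem~\ref{Thm_crit}(i).
The functions $h,g$ vanish at $0$ and at $\infty$, and there are $O(k\log n)$ tests.
So for a small constant $\eta>0$ we can delete all blocks with $\nu_b\notin[\eta,1/\eta]$ and retain $\Phi\ge1+\eps/2$.
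Deleting tests only enlarges the family of consistent sets, so it suffices to treat the remaining stack.
It satisfies $m_b=\Theta(k\Delta_b)$ and $\Delta:=\sum_b\Delta_b=\Theta(\log n)$.
In particular it has $O(\log n)$ blocks.

Fix $S$. Any other set of size at most $k$ has the form $(S\setminus A)\cup B$ with $A\subseteq S$, $B\subseteq V\setminus S$, $|A|=\ell\ge1$ and $|B|\le\ell$.

\begin{proposition}\label{Prop_small}
For every fixed $\alpha_0>0$, \whp\ no such set with $\ell\ge\alpha_0k$ is consistent.
\end{proposition}

\begin{proof}
Write $\alpha=\ell/k$, and let $N_b(A)$ be the number of tests of block $b$ that miss $S\setminus A$.
Thus $N_b(\emptyset)$ counts the negative tests.
The variable $N_b(A)$ has mean $m_be^{-(1-\alpha)\nu_b}+O(1)$ and, by Efron--Stein, variance at most $k\Delta_b$.
Hence
\[Y(A)=\sum_b\big|N_b(A)-m_be^{-(1-\alpha)\nu_b}\big|\]
has mean $O(\Delta\sqrt k)$.
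Each of the $k\Delta$ draws of the infected individuals changes $Y(A)$ by at most one, so $Y(A)$ exceeds its mean by $k\sqrt\Delta$ with probability at most $e^{-2k}$.
Therefore \whp\ $Y(A)=o(k\log n)$ for all $2^k$ sets $A\subseteq S$.
Condition on draws of $S$ with this property.

Now fix $A$ and $B$.
Among the $N_b(A)$ tests of block $b$ that miss $S\setminus A$, consider those that also miss $B$.
The law of this random subset is invariant under permutations of the $N_b(A)$ tests, and the subsets for different blocks are independent.
Consistency requires each of them to equal the set of negative tests of its block. Thus
\begin{equation}\label{eq_sym}
\pr[(S\setminus A)\cup B\text{ is consistent}]\le\prod_b\binom{N_b(A)}{N_b(\emptyset)}^{-1}.
\end{equation}
Let $H$ be the binary entropy function. Then $\log\binom{N}{N'}=NH(N'/N)+O(\log n)$ for $N\le n$, and $xH(y/x)$ is bounded and uniformly continuous on $0\le y\le x\le1$.
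As $Y(A)$ and $Y(\emptyset)$ are $o(k\log n)$, we obtain
\begin{align*}
\sum_b\log\binom{N_b(A)}{N_b(\emptyset)}&=\sum_bm_be^{-(1-\alpha)\nu_b}h(\alpha\nu_b)+o(k\log n)=\sum_bm_be^{-\nu_b}\psi(\alpha\nu_b)+o(k\log n)\\
&\ge\alpha\sum_bm_bh(\nu_b)-o(k\log n)\ge(1+\eps/2)(1-\theta)\ell\log n-o(k\log n),
\end{align*}
where the first inequality uses the concavity of $\psi$.
For given $\ell\ge\alpha_0k$ the number of pairs $(A,B)$ is at most $2^k(en/\ell)^\ell=\exp((1-\theta)\ell\log n+o(k\log n))$.
So the assertion follows from \eqref{eq_sym} and the union bound.
\end{proof}

For small $\ell$ we use the second sum in \eqref{eq_Phi}.

\begin{lemma}\label{Lem_rigid}
There is a constant $\delta>0$ such that \whp\ every $v\in S$ has at least $\delta\log n$ private tests.
\end{lemma}

\begin{proof}
Let $q_b=1-e^{-\nu_b}$ and $r=\lceil\delta\log n\rceil$.
Reveal the draws of $S\setminus\{v\}$.
By Lemma~\ref{Lem_bins}, with probability $1-n^{-\omega(1)}$ they hit a fraction $q_b+o(1)$ of every block $b$.
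Then reveal the draws of $v$ one by one.
Say that a draw fails if its test has been hit before, by $v$ or by another infected individual.
In block $b$ this has conditional probability $q_b+o(1)$.
If $v$ has fewer than $r$ private tests, then some $\Delta-r$ draws all fail. This has probability at most
\[\binom\Delta r(1-e^{-\eta})^{-r}\,n^{o(1)}\prod_bq_b^{\Delta_b},\qquad\text{and}\qquad\prod_bq_b^{\Delta_b}=\exp\Big(-\frac1k\sum_bm_bg(\nu_b)\Big)\le n^{-(1+\eps/2)\theta}.\]
Since $\Delta=\Theta(\log n)$, for small $\delta$ the first two factors multiply to at most $n^{\eps\theta/4}$.
The union bound over $v\in S$ completes the proof.
\end{proof}

\begin{proposition}\label{Prop_big}
There is a constant $\alpha_0>0$ such that \whp\ no set $(S\setminus A)\cup B$ with $1\le\ell\le\alpha_0k$ is consistent.
\end{proposition}

\begin{proof}
Condition on draws of $S$ as in Lemma~\ref{Lem_rigid}.
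The members of $A$ have at least $\delta\ell\log n$ distinct private tests, and each of these must receive its own draw from $B$.
For a test of block $b$ there are at most $\ell\Delta_b$ candidate draws, each of which hits it with probability $1/m_b$.
Moreover, $\ell\Delta_b/m_b\le\alpha_0/\eta$.
Hence for $\alpha_0<\eta$ the expected number of consistent sets with a given $\ell$ is at most $k^\ell(n+1)^\ell(\alpha_0/\eta)^{\delta\ell\log n}$.
This is at most $n^{-\ell}$ if $\alpha_0$ is small enough.
\end{proof}

Propositions~\ref{Prop_small} and~\ref{Prop_big} prove Theorem~\ref{Thm_crit}(i).

\subsection{One schedule for all $k$}\label{Sec_schedule}
Let $d(\theta)=c_\infty(\theta)\nu_*(\theta)$.
Our schedule is a stack with $\Delta_b=1$; that is, block $b$ splits the population at random into $m_b$ pools.
Starting from $t_0=0$, define
\begin{equation}\label{eq_schedule}
\vartheta_b=\min\Big\{1,\frac{\log(t_{b-1}+1)}{\log n}\Big\},\qquad m_b=\Big\lceil\frac{t_{b-1}+1}{d(\vartheta_b)\log n}\Big\rceil,\qquad t_b=t_{b-1}+m_b .
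\end{equation}
This depends on $n$ only.
Now let $k=n^{\theta+o(1)}$, write $\nu_*=\nu_*(\theta)$ and let $\gamma>0$ be a small constant.
The function $d$ is continuous and bounded away from $0$ and $\infty$, and $d(\theta)k\log n=\nu_*\muni$. Therefore
\begin{equation}\label{eq_loads}
\begin{aligned}
&m_b=\Theta(k)\quad\text{and}\quad\nu_b=(1+o(1))\nu_*\muni/t_b&&\text{if }\gamma\muni\le t_{b-1}\le2\muni,\\
&\nu_b\ge\beta/\gamma&&\text{if }t_{b-1}<\gamma\muni,
\end{aligned}
\end{equation}
where $\beta>0$ does not depend on $\gamma$.
For an estimate $\hat k\in[1,n]$ let $b(\hat k)$ be the first $b$ with
\[t_b\ge(1+\eps/2)\,c_\infty(\log\hat k/\log n)\,\hat k\log n .\]

\begin{lemma}\label{Lem_prefix}
There are $\eps',\eta>0$, depending on $\eps$ only, such that the following holds for every deterministic $\hat k=(1+o(1))k$.
We have $t_{b(\hat k)}=(1+\eps/2+o(1))\muni$.
There are $O(\log n)$ blocks $b\le b(\hat k)$ whose estimated load $\nu_b\hat k/k$ is at most $1/\eta$.
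They have loads $\Theta(1)$ and form a stack with $\Phi\ge1+\eps'$.
\end{lemma}

\begin{proof}
Everything except the bound on $\Phi$ is immediate from \eqref{eq_loads} and the continuity of $c_\infty$.
Let $f\in\{h,g\}$.
By \eqref{eq_loads}, the sum of $m_bf(\nu_b)$ over the blocks in question is a Riemann sum in the variable $z=t_b/\muni$, with mesh $O(1/\log n)$. It therefore equals
\[(1+o(1))\,\muni\int_{\eta\nu_*}^{1+\eps/2}f(\nu_*/z)\dd z .\]
As $\theta$ ranges over $[0,1]$, the number $\nu_*$ stays in a compact subset of $(0,\infty)$.
So the integral over $[1,1+\eps/2]$ is bounded below in terms of $\eps$ alone, while the integral over $[0,\eta\nu_*]$ is at most $\eta$.
Hence for suitable $\eps',\eta$ the displayed integral is at least $(1+2\eps')\bar f(\nu_*)$.
Finally, \eqref{eq_uni} gives $c_\infty\bar h(\nu_*)\ge1-\theta$ and $c_\infty\bar g(\nu_*)\ge\theta$.
\end{proof}

The schedule itself supplies the estimate.
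Take the first block $b$ in which the fraction $z_b$ of negative tests is at least $1/4$.
Let $\hat k$ be $m_b\log(1/z_b)$, rounded down to a power of $1+1/\log n$.

\begin{lemma}\label{Lem_estimate}
With probability $1-n^{-\omega(1)}$ this block has $t_b\le\muni$, and $\hat k$ equals one of two deterministic numbers, both of which are $(1+o(1))k$.
\end{lemma}

\begin{proof}
By Lemma~\ref{Lem_bins} we may assume that $|z_b-e^{-\nu_b}|\le n^{-\Omega(1)}$ for all blocks with $t_b\le\muni$.
By \eqref{eq_loads}, the first block of load at most $1$ has load $1-o(1)$ and ends at time $(\nu_*+o(1))\muni<\muni$.
Since $e^{-2}<1/4<e^{-1}$, the selected block comes no later than this one and has $1-o(1)\le\nu_b\le2$.
Hence the estimate before rounding has relative error $n^{-\Omega(1)}$.
This is much smaller than the spacing of the grid.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm_uni}(i)]
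The procedure computes $\hat k$, stops at the end of block $b(\hat k)$ and outputs a smallest consistent set.
It gives up if $\hat k\notin[1,n]$, if that block has already passed, or once it has read $n$ tests.
For each of the two values in Lemma~\ref{Lem_estimate}, Lemma~\ref{Lem_prefix} and Theorem~\ref{Thm_crit}(i) show that \whp\ $S$ is the unique smallest consistent set of the corresponding prefix.
So the output is $S$ \whp\
Further, $T=(1+\eps/2+o(1))\muni$ with probability $1-n^{-\omega(1)}$, and always $T\le n$.
This yields both bounds on $T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm_R}(i)]
Choose $c\le(1+\eps/8)c_R$ and a step function $p$ that satisfies \eqref{eq_R}, and let $y=1+\eps/4$.
The schedule begins with one random partition into $K$ pools.
This block has load $\Theta(1)$, so it yields an estimate $\hat k$ as in Lemma~\ref{Lem_estimate}.
Then go through the steps of $p$ from left to right.
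For a step of length $l$ and height $u>0$ append $\lfloor ylu\log n\rfloor$ independent random partitions into $\lceil K/u\rceil$ pools.
Skip the steps of height $0$.

If $k=xK$, then such a step contributes $(yl+o(1))K\log n$ tests of load $xu+o(1)$.
Stop at the first end of a block after $yc\hat k\log n$ tests, or at the end of the schedule.
By \eqref{eq_R}, for both possible values of $\hat k$ the tests read so far satisfy $\Phi\ge y-o(1)$.
Hence Theorem~\ref{Thm_crit}(i) applies.
\end{proof}

\section{The information-theoretic lower bound}

\subsection{Designs with small degrees}
By fixing their random choices, we may assume that algorithms are deterministic.
We begin with the second assertion of Theorem~\ref{Thm_crit}(ii).

\begin{proposition}\label{Prop_core}
Suppose that a design has $m=O(k\log n)$ tests, that each individual joins at most $D=\log^{O(1)}n$ of them, and that $\Phi\le1-\eps$.
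Then every algorithm outputs $S$ with probability $o(1)$.
\end{proposition}

\begin{proof}
A test $a$ is negative with probability at most $(1-k/n)^{|a|}\le e^{-\nu_a}$.
So \whp\ all tests with $\nu_a>\log^2n$ are positive.
We delete them, along with the empty tests.
This changes the best success probability by $o(1)$ and does not increase $\Phi$.

\emph{Case 1: $\sum_ah(\nu_a)\le(1-\eps)(1-\theta)k\log n$.}
Let $Q$ be the product measure on result vectors under which $a$ is negative with probability $e^{-\nu_a}$.
Let $J$ be minus the logarithm of the $Q$-probability of the observed results. Thus
\[J=\sum_{a\text{ negative}}\nu_a-\sum_{a\text{ positive}}\log(1-e^{-\nu_a}).\]
Each summand is $O(\log^2n)$, because $1/n\le\nu_a\le\log^2n$.
The true probability that $a$ is negative is $\prod_{0\le i<|a|}(1-k/(n-i))$, which is within $n^{-\Omega(1)}$ of $e^{-\nu_a}$.
Hence $\Erw[J]=\sum_ah(\nu_a)+o(k)$.
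Exchanging one member of $S$ changes $J$ by $O(D\log^2n)$.
Exposing the members of $S$ one at a time, we see from Azuma's inequality that \whp
\[J\le j:=(1-\eps/2)(1-\theta)k\log n.\]
At most $e^j$ result vectors have $Q$-probability at least $e^{-j}$, and for each of them the algorithm is correct on at most one set.
So its success probability is at most $e^j/\binom nk+o(1)=o(1)$.

\emph{Case 2: $\sum_ag(\nu_a)\le(1-\eps)\theta k\log n$.}
Call a member $v$ of a set \emph{disguised} if every test of $v$ contains another member of that set.
Let $S'$ contain each individual independently with probability $\pi=(1-k^{-1/3})k/n$, and let $X$ count the disguised members of $S'$.
Let $V'$ be the set of individuals that belong to no test of size one. Then $|V'|\ge n-m=(1-o(1))n$.
By Harris' inequality, $v\in V'$ is a disguised member of $S'$ with probability at least $\pi e^{-y_v}$, where
\[y_v=-\sum_{a\ni v}\log\big(1-e^{-\pi(|a|-1)}\big).\]
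For $|a|\ge2$ write $\pi(|a|-1)=z_a\nu_a$ with $z_a=(1-k^{-1/3})(1-1/|a|)$.
Concavity gives $1-e^{-z_a\nu_a}\ge z_a(1-e^{-\nu_a})$. Since $\sum_a|a|\le nD$, it follows that
\[\sum_{v\in V'}y_v\le\sum_{a:|a|\ge2}\Big(\frac nk\,g(\nu_a)+|a|\log\frac1{z_a}\Big)\le(1-\eps)\theta n\log n+O(m+nDk^{-1/3}).\]
Jensen's inequality now yields $\Erw[X]\ge\pi|V'|\exp(-\sum_{v\in V'}y_v/|V'|)\ge n^{\eps\theta-o(1)}$.

Let $\delta_u\ge0$ be the decrease in $X$ when $u$ is removed from $S'$.
A disguised member $v\ne u$ is lost only if some test meets $S'$ in exactly $\{u,v\}$.
Both $u$ and $v$ join at most $D$ tests, so $\delta_u\le D+1$ and $\sum_u\delta_u\le(D+1)X$.
By Efron--Stein,
\[\operatorname{Var}X\le\Erw\sum_u\delta_u^2\le(D+1)^2\,\Erw[X]=o(\Erw[X]^2).\]
Hence $X>0$ \whp\
As $|S'|\le k$ \whp, we can couple the two sets so that $S'\subseteq S$ \whp\
Then $S$ has a disguised member, and so it produces the same results as a set of size $k-1$.
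There are at most $\binom n{k-1}$ such result vectors.
Thus the success probability is at most $\binom n{k-1}/\binom nk+o(1)=o(1)$.
\end{proof}

\subsection{Arbitrary designs}
We now remove the individuals of high degree, in a way that works for a whole range of $k$ at once.
Let $K\le k=O(K)$ and let $G$ be a design with $O(K\log n)$ tests.
Call a test \emph{huge} if it has more than $(n/K)\log^2n$ members.
Let $W$ be the set of individuals that join more than $\log^5n$ tests that are not huge.
Put $p_a=0$ if $a$ is huge and $p_a=|a\setminus W|/n$ otherwise.
None of this depends on $k$.
For $G'\subseteq G$ let $\Phi'(G')$ be the expression \eqref{eq_Phi} with loads $kp_a$, where the sums run over those $a\in G'$ that miss $S\cap W$.

\begin{lemma}\label{Lem_trim}
For fixed $\eps>0$, an algorithm that is given $k$ and the results of $G'$ outputs $S$ with probability at most $\pr[\Phi'(G')>1-\eps]+o(1)$.
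\end{lemma}

\begin{proof}
\Whp\ all huge tests are positive, so we may delete them.
Double counting gives $|W|=O(n/\log^2n)$, whence $|S\cap W|=o(k)$ \whp\
Reveal $S\cap W$ to the algorithm.
The tests that meet $S\cap W$ are then known to be positive, and $S\setminus W$ is a uniformly random subset of $V\setminus W$ of size $(1-o(1))k$.
The other tests form a design on $V\setminus W$ with degrees at most $\log^5n$ and loads $(1+o(1))kp_a$.
By Lemma~\ref{Lem_fun}, its value of $\Phi$ is $\Phi'(G')+o(1)$.
Now apply Proposition~\ref{Prop_core}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm_crit}(ii)]
It remains to prove the first assertion. Take $K=k$ and $G'=G$.
A test $a$ misses $S\cap W$ with probability at most $e^{-k|a\cap W|/n}$.
Let $f\in\{h,g\}$. Since $e^\nu f(\nu)$ is increasing, we have $e^{-k|a\cap W|/n}f(kp_a)\le f(\nu_a)$.
Hence $\Erw[\Phi'(G)]\le\Phi$.
By Lemma~\ref{Lem_trim} and Markov's inequality, the success probability is at most $\Phi/(1-\eps)+o(1)$ for every fixed $0<\eps<1$.
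\end{proof}

\subsection{Schedules}
A test that is read for one value of $k$ is also available for all larger values, but it cannot suit them all.
The next proof makes this precise by means of \eqref{eq_dual}.

\begin{proof}[Proof of Theorem~\ref{Thm_uni}(ii)]
Fix constants $M>0$, $R>1$ and $0<\eps<1/2$.
Up to a remainder that contains $x$ with probability $o(1)$, the range $[K,K']$ splits into intervals of the form $[K_0,RK_0]$.
Condition on the schedule and on the interval that contains $x$.
Then $x$ has density $1/(x\log R)$.
Let $G$ consist of the first $\lceil2MRK_0\log n\rceil$ tests, padded with empty tests if necessary.
Define $p_1,p_2,\ldots$ as in the previous subsection, with $K_0$ in place of $K$.
For $x\in[K_0,RK_0]$ let $t(x)$ be the largest integer $0\le t\le Mx\log n$ such that
\[\sum_{i\le t}f_\theta(xp_i)\le(1-\eps)x\log n .\]
The function $t(x)$ is non-decreasing, because $f_\theta(xp)/x$ is non-increasing in $x$.
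A minimum is at most a convex combination, so the first $t(x)+O(\log n)$ tests satisfy $\Phi'\le1-\eps+o(1)$ when $k=\lceil x\rceil$.
Thus Lemma~\ref{Lem_trim} gives
\begin{equation}\label{eq_early}
\pr[\text{the output is $S$ and }T\le t(x)+O(\log n)]=o(1).
\end{equation}

Call $x$ \emph{served} if $t(x)<\lfloor Mx\log n\rfloor$.
As $f_\theta$ is bounded, every served $x$ satisfies $\sum_{i\le t(x)}f_\theta(xp_i)\ge(1-2\eps)x\log n$.
For $1\le i\le t(RK_0)$ let $x_i=\inf\{x\ge K_0:t(x)\ge i\}$.
By \eqref{eq_dual},
\[(1-2\eps)\,\pr[x\text{ is served}]\log R\,\log n\le\int_{K_0}^{RK_0}\sum_{i\le t(x)}\frac{f_\theta(xp_i)}{x^2}\dd x\le\sum_i\int_{x_i}^\infty\frac{f_\theta(xp_i)}{x^2}\dd x\le\frac1{c_\infty}\sum_i\frac1{x_i}.\]
On the other hand, the monotonicity of $t$ gives
\[\sum_i\frac1{x_i}=\int_{K_0}^{RK_0}\frac{t(x)}{x^2}\dd x+\frac{t(RK_0)}{RK_0}.\]
Writing $\tau=\Erw[t(x)/(x\log n)]\le M$, we conclude that
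\begin{equation}\label{eq_avg}
(1-2\eps)\,c_\infty\,\pr[x\text{ is served}]\le\tau+M/\log R .
\end{equation}
This inequality is linear, so it survives averaging over the interval and the schedule.

For the first assertion take $M=\lambda c_\infty$.
If $x$ is not served, then $\lambda\muni=t(x)+O(\log n)$.
So by \eqref{eq_early} and \eqref{eq_avg} the probability in question is at most $\lambda(1+1/\log R)/(1-2\eps)+o(1)$.
Now let $R\to\infty$ and $\eps\to0$.

For the second assertion suppose that the output is $S$ \whp\
Then \eqref{eq_early} shows that $T>t(x)$ \whp\
Since $t(x)/(x\log n)\le M$, it follows that $\Erw[T/(k\log n)]\ge\tau-o(1)$.
By Markov's inequality, $x$ is served with probability at least $1-\tau/M-o(1)$.
Thus \eqref{eq_avg} yields
\[(1+c_\infty/M)\,\tau\ge(1-2\eps)c_\infty-M/\log R-o(1).\]
Letting $R\to\infty$, then $M\to\infty$ and $\eps\to0$, we obtain $\Erw[T/(k\log n)]\ge c_\infty-o(1)$.
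\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm_R}(ii) and (iii)]
Let $c'=(1-\eps)c_R$ and choose $\eta>0$ with $c'':=c'(1+\eta)/(1-\eta)<c_R$.
Pick integers $K=k_1<\cdots<k_N=\lceil RK\rceil$ with $k_{i+1}\le(1+\eta)k_i$ and $N=O(1)$.
We claim that for every fixed schedule there is an $i$ such that for $k=k_i$ the first $\lfloor c'k\log n\rfloor$ tests have $\Phi<1-\eta$.

Suppose not. Define $p(t)=K|a_j|/n$ for $j-1\le tK\log n<j$.
Given $x\in[1,R]$, pick $x'=k_i/K$ in $[x,(1+\eta)x]$.
As $h(\nu)/\nu$ is decreasing,
\[\int_0^{(1+\eta)c'x}h(xp(t))\dd t\ge\frac x{x'}\int_0^{c'x'}h(x'p(t))\dd t\ge(1-\eta)(1-\theta)x .\]
The same holds for $g$, with $\theta$ in place of $1-\theta$.
So the step function $t\mapsto p((1-\eta)t)$ satisfies \eqref{eq_R} with $c=c''<c_R$, a contradiction.

Hence for a random schedule there is an $i$ such that $\Phi<1-\eta$ with probability at least $1/N$ when $k=k_i$.
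By Theorem~\ref{Thm_crit}(ii), the failure probability for this $k$ is at least $\eta/N-o(1)$. This proves (ii).

For $R=1$ the constant function $p=\log2$ is optimal in \eqref{eq_R}, which gives $c_1k\log n=\minf$.
Part (ii) and Theorem~\ref{Thm_uni}(i) imply $c_R\le c_\infty$.
Finally, if $c$ and $p$ satisfy \eqref{eq_R}, then \eqref{eq_dual} gives
\[\log R\le\int_1^R\int_0^{cx}\frac{f_\theta(xp(t))}{x^2}\dd t\dd x\le\int_0^{cR}\frac{\mathrm dt}{c_\infty\max\{1,t/c\}}=\frac{c\,(1+\log R)}{c_\infty}.\qedhere\]
\end{proof}

\section{The algorithm}\label{Sec_alg}

\subsection{Coupled stacks}
Fix integers $s\ge1$ and $L\ge2s$, and let $L'=L-s+1$.
Split $V$ into $L'$ parts $V[s],\ldots,V[L]$ whose sizes differ by at most one.
A \emph{coupled block} $b$ consists of $L$ compartments $F_b[1],\ldots,F_b[L]$ of $w_b$ tests each, indexed modulo $L$.
For $j=1,\ldots,s$, each $v\in V[i]$ joins one uniformly random test $a_{b,j}(v)\in F_b[i+j-1]$, independently of all other choices.
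A \emph{coupled stack} is a sequence of such blocks on the same parts.
We put
\[m_b=L'w_b,\qquad\nu_b=sk/m_b,\]
and compute $\Phi$ from the sums $\sum_bm_bf(\nu_b)$ as before.
The actual number of tests in block $b$ is $(L/L')m_b$.

The algorithm will fill the missing parts $V[1],\ldots,V[s-1]$ with fictitious individuals.
For $v\in V[i]$ with $i\ge s$, the compartment $F_b[i+j-1]$ then receives draws from the $s$ parts $V[i+j-s],\ldots,V[i+j-1]$.
A set $X$ \emph{explains} $a_{b,j}(v)$ if this test contains a member of $X$ from one of the $s-j$ parts $V[i+j-s],\ldots,V[i-1]$.
Define the score
\[\score(v,X)=\sum_b\sum_{j=1}^s\omega_{b,j}\,\mathbf 1\{X\text{ does not explain }a_{b,j}(v)\},\qquad\omega_{b,j}=-\log\big(1-e^{-\nu_bj/s}\big).\]
Let $r=\log n/\sqrt{\log\log n}$.
The algorithm receives an estimate $\hat k$, which it uses in place of $k$ to compute the weights. It has three steps.

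\begin{enumerate}[1.]
\item For $i=1,\ldots,s-1$ create a set $V[i]$ of $\lceil\hat k/L'\rceil$ fictitious infected individuals.
Draw their tests by the above rule and declare these tests positive.
Let $V^+$ be the set of real individuals all of whose tests are now positive.
Let $\hat S$ be the set of fictitious individuals.
\item For $i=s,\ldots,L$ in turn, add to $\hat S$ all $v\in V[i]\cap V^+$ with $\score(v,\hat S)\ge(1+\eps/4)\log(n/\hat k)$.
\item Repeat the following $\lceil\log_2n\rceil$ times: replace the real members of $\hat S$ by the set of all $v\in V^+$ that have at least $r$ tests disjoint from $\hat S\setminus\{v\}$.
Then output the real members of $\hat S$.
\end{enumerate}

\begin{proposition}\label{Prop_alg}
Suppose that $(1+\log s)/s\le\eps/8$.
Consider a coupled stack with $O(\log n)$ blocks, all of load $\Theta(1)$, and with $\Phi\ge1+\eps$.
For any deterministic $\hat k=(1+o(1))k$ the algorithm outputs $S$ \whp
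\end{proposition}

Let $S^*$ be the union of $S$ and the fictitious individuals.
With probability $1-n^{-\omega(1)}$ each real part contains $k/L'$ infected individuals up to a relative error $n^{-\Omega(1)}$. We condition on such an $S$.
By Lemma~\ref{Lem_bins}, the following holds with probability $1-n^{-\omega(1)}$.
\begin{equation}\label{eq_occ}
\parbox{0.85\textwidth}{For every compartment $F_b[i]$ and any $j$ of the $s$ parts that feed it, the members of $S^*$ in these parts miss a fraction $e^{-\nu_bj/s}+o(1)$ of the compartment.}
\end{equation}
Each individual has $\Delta=O(\log n)$ tests, all distinct, and the weights are bounded.
Using $\hat k$ for $k$ therefore changes each score by only $o(\log n)$, and we analyse the scores with the true weights.

Let $\Lambda=(1-\theta)\log n$.
Call $v\in S$ \emph{atypical} if $\score(v,S^*)<(1+\eps/2)\Lambda$.
Call $v\in V\setminus S$ atypical if $v\in V^+$ and $\score(v,S^*)>(1+\eps/8)\Lambda$.

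\begin{lemma}\label{Lem_score}
\Whp\ at most $kn^{-\Omega(1)}$ individuals are atypical.
\end{lemma}

\begin{proof}
Let $\rho_{b,j}=e^{-\nu_b(s-j)/s}$.
First let $v\in S\cap V[i]$.
Condition on the draws of the preceding $s-1$ parts, and assume that they satisfy \eqref{eq_occ}.
Then $\score(v,S^*)$ is a sum of $O(\log n)$ independent bounded terms.
Up to $o(\log n)$, its mean equals
\[\sum_{b,j}\rho_{b,j}\omega_{b,j}=\sum_be^{-\nu_b}\sum_{j=1}^s\psi'(\nu_bj/s)\ge\sum_b\frac{se^{-\nu_b}}{\nu_b}\big(\psi(\nu_b)-\psi(\nu_b/s)\big)\ge\frac{1-\eps/8}{k}\sum_bm_bh(\nu_b),\]
by Lemma~\ref{Lem_fun}(1).
This is at least $(1+3\eps/4)\Lambda$.
By Hoeffding's inequality, $v$ is atypical with probability $n^{-\Omega(1)}$.

Now let $v\in V\setminus S$, and condition on draws of $S^*$ that satisfy \eqref{eq_occ}.
The test $a_{b,j}(v)$ is explained with probability $1-\rho_{b,j}+o(1)$.
It is positive but unexplained with probability $\rho_{b,j}-e^{-\nu_b}+o(1)=\rho_{b,j}e^{-\omega_{b,j}}+o(1)$.
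Hence
\[\Erw\big[e^{\score(v,S^*)}\mathbf 1\{v\in V^+\}\big]=\prod_{b,j}(1+o(1))=n^{o(1)}.\]
So $v$ is atypical with probability at most $n^{-(1+\eps/8)(1-\theta)+o(1)}$.
In total the expected number of atypical individuals is at most $kn^{-\Omega(1)}$, and Markov's inequality finishes the proof.
\end{proof}

Next we show that errors do not spread.
For a set $X$ of individuals, real or fictitious, let $\mathcal N(X)$ be the set of all $v$ with at least $r$ tests that meet $X\setminus\{v\}$.

\begin{lemma}\label{Lem_expand}
\Whp\ $|\mathcal N(X)|\le|X|/2$ for all $X$ with $|X|\le k/(2\log n)$.
\end{lemma}

\begin{proof}
Suppose that $X$ violates the bound. Then $X\neq\emptyset$.
Choose $Y\subseteq\mathcal N(X)$ of size $\lfloor|X|/2\rfloor+1$ and let $U=X\cup Y$.
Then $u=|U|\le\min\{3|Y|,k/\log n\}$.
At least $r|Y|$ draws of $U$ share their test with another draw of $U$.
So if the $\Delta u$ draws of $U$ are revealed in order, at least $r|Y|/2\ge ru/6$ of them repeat an earlier one.
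For a fixed set $U$, each draw does so with conditional probability at most $u/\min_bw_b=O(1/\log n)$.
Hence the probability that such a set $U$ exists is at most
\[\sum_{u\ge1}(2n)^u\,2^{\Delta u}\,O(1/\log n)^{ru/6}=\sum_{u\ge1}\exp\Big(-\Omega\big(u\log n\sqrt{\log\log n}\big)\Big)=o(1).\qedhere\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{Prop_alg}]
Assume the conclusions of Lemmas~\ref{Lem_score} and~\ref{Lem_expand}, and let $Z$ be the set of atypical individuals.
Let $X_i$ be the set of individuals in $V[s]\cup\cdots\cup V[i]$ that Step~2 misclassifies, with $X_{s-1}=\emptyset$.
If $v\in V[i]\setminus\mathcal N(X_{i-1})$, then the score that the algorithm computes for $v$ differs from $\score(v,S^*)$ by $O(r)+o(\log n)=o(\log n)$.
So $v$ is classified correctly unless $v\in Z$.
Since $\mathcal N$ is monotone, $X_i\subseteq Z\cup\mathcal N(X_{i-1})$.
By induction, $|X_i|\le2|Z|\le k/(2\log n)$ for all $i$.

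By \eqref{eq_occ}, each of the $s$ tests of an individual $v\in S$ in block $b$ meets $S^*\setminus\{v\}$ with probability $1-e^{-\nu_b}+o(1)$, independently given the other draws.
So the proof of Lemma~\ref{Lem_rigid} applies with $\Delta_b=s$.
It shows that \whp\ every $v\in S$ has at least $2r$ tests that miss $S^*\setminus\{v\}$.

Consider a round of Step~3 that starts with the error set $X=\hat S\triangle S^*$.
If a healthy $v$ is accepted, then it has at least $r$ positive tests that miss $\hat S\setminus\{v\}$, and each of these meets $S^*\setminus\hat S$.
If an infected $v$ is rejected, then more than $r$ of its tests miss $S^*\setminus\{v\}$ but meet $\hat S\setminus\{v\}$.
In both cases $v\in\mathcal N(X)$.
Thus each round at least halves the number of errors, and none remain at the end.
\end{proof}

\subsection{Proof of Theorem~\ref{Thm_alg}}
Given $\eps$, take $\eps'\le1$ and $\eta$ from Lemma~\ref{Lem_prefix}.
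Choose $s$ with $(1+\log s)/s\le\eps'/8$, and then $L\ge2s$ with $L/L'\le1+\eps/4$.
These constants do not depend on $\theta$.
Use coupled blocks with
\[w_b=\Big\lceil\frac{s\,(t_{b-1}+1)}{L'd(\vartheta_b)\log n}\Big\rceil,\qquad m_b=L'w_b,\]
and with $\vartheta_b$ and $t_b$ as in \eqref{eq_schedule}.
Then \eqref{eq_loads} holds again for the loads $\nu_b=sk/m_b$.
The proof of Lemma~\ref{Lem_prefix} used no other property of the schedule, so that lemma remains valid with the same $\eps'$ and $\eta$.

To estimate $k$, let $z_b$ be the fraction of negative tests in $F_b[L]$.
Since $L\ge2s$, this compartment is fed by $s$ real parts, and so $|z_b-e^{-\nu_b}|\le n^{-\Omega(1)}$ with probability $1-n^{-\omega(1)}$.
Hence Lemma~\ref{Lem_estimate} holds for the rounded value of $(m_b/s)\log(1/z_b)$.
The procedure stops after block $b(\hat k)$ and gives up in the same cases as before.
It runs the algorithm, with $\eps'$ in place of $\eps$, on the blocks selected in Lemma~\ref{Lem_prefix}.
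By Proposition~\ref{Prop_alg}, applied to both possible values of $\hat k$, the output is $S$ \whp\
With probability $1-n^{-\omega(1)}$ the number of tests is at most
\[(1+\eps/4)(1+\eps/2+o(1))\muni\le(1+7\eps/8+o(1))\muni .\]

For Theorem~\ref{Thm_R}(i) choose $s$ and $L$ in the same way, with $\eps'=\eps/8$, and keep the initial block that estimates $k$.
For a step of length $l$ and height $u>0$ use $\lfloor ylu\log n/s\rfloor$ coupled blocks with $w_b=\lceil sK/(L'u)\rceil$.
Their loads and their total $\sum_bm_b$ are asymptotically the same as in the uncoupled construction.
Stop once $\sum_bm_b$ reaches $yc\hat k\log n$, or at the end of the schedule.
Then $\Phi\ge y-o(1)\ge1+\eps'$, so Proposition~\ref{Prop_alg} applies.
The number of tests is at most $((1+\eps/4)^2(1+\eps/8)+o(1))c_Rk\log n\le(1+\eps)c_Rk\log n$.

Both procedures read at most $n$ tests and need the function $c_\infty$ only up to an error $o(1)$.
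So they run in polynomial time.\qed

\appendix
\section{Preliminaries}

\subsection{Proof of Lemma~\ref{Lem_fun}}
We have $\psi(\nu)=\nu-(e^\nu-1)\log(1-e^{-\nu})$. Hence $\psi(0)=0$ and
\[\psi'(\nu)=-e^\nu\log(1-e^{-\nu})=\sum_{j\ge0}\frac{e^{-j\nu}}{j+1}\ge1,\qquad0<-\psi''(\nu)\le\frac1{e^\nu-1}\le\frac1\nu .\]
So $\psi$ is increasing and concave, and $\psi'(t/s)\le\psi'(t)+\log s\le(1+\log s)\psi'(t)$.
Integrating over $t\in[0,\nu]$ proves (1).

The functions $h(\nu)/\nu=e^{-\nu}\psi(\nu)/\nu$ and $g(\nu)/\nu=-\log(1-e^{-\nu})$ are decreasing.
The function $e^\nu g(\nu)=\nu\psi'(\nu)$ has derivative $\psi'+\nu\psi''\ge0$.
In terms of $u=e^{-\nu}$, the function $h$ is the binary entropy of $u$, and $g=\log u\,\log(1-u)$.
The $u$-derivative of the latter is $\chi(1-u)-\chi(u)$, where $\chi(u)=-\log(1-u)/u$ is strictly increasing.
So both functions are strictly unimodal with peak at $u=1/2$.
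Finally, $t\mapsto f(e^t)$ is continuous and vanishes at $\pm\infty$, so it is uniformly continuous.

\subsection{Proof of Lemma~\ref{Lem_dual}}
For $f\in\{h,g\}$ we have $\bar f(\nu)=\nu\int_\nu^\infty f(u)u^{-2}\dd u$, and therefore $\bar f''(\nu)=-f'(\nu)/\nu$.
Thus $\bar f$ is strictly concave on $[0,\log2]$, with $\bar f(0)=0$.
By its definition, $\bar f$ is strictly decreasing on $[\log2,\infty)$.
So $\bar h$ and $\bar g$ have unique maximisers in $(0,\log2]$, and the minimum in \eqref{eq_uni} may be restricted to the compact interval between them.
On that interval the objective is strictly convex in $\nu$ and jointly continuous in $(\theta,\nu)$.
This gives uniqueness and continuity.

For $0<\theta<1$ the minimax theorem yields
\[\frac1{c_\infty}=\max_{0\le\nu\le\log2}\ \min_{0\le w\le1}\Big(\frac{w\bar h(\nu)}{1-\theta}+\frac{(1-w)\bar g(\nu)}\theta\Big)=\min_{0\le w\le1}\ \max_{0\le\nu\le\log2}\Big(\frac{w\bar h(\nu)}{1-\theta}+\frac{(1-w)\bar g(\nu)}\theta\Big).\]
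Let $f_\theta=wh/(1-\theta)+(1-w)g/\theta$ for an optimal $w$ on the right.
Then $\bar f_\theta\le1/c_\infty$ on $[0,\log2]$, and by monotonicity on all of $[0,\infty)$.
The substitution $x=x_0/z$ shows that the left side of \eqref{eq_dual} equals $\bar f_\theta(x_0p)/x_0$.

\subsection{Proof of Lemma~\ref{Lem_bins}}
If $w\le N^{2/3}$, then $e^{-N/w}\le e^{-N^{1/3}}$, and some bin is empty with probability at most $Ne^{-N^{1/3}}$.
Otherwise the expected fraction of empty bins is $(1-1/w)^N=e^{-N/w}+O(1/w)$.
By the bounded differences inequality, the number of empty bins deviates from its mean by more than $N^{3/5}\le wN^{-1/15}$ with probability at most $2\exp(-2N^{1/5})$.

\subsection{Proof of Lemma~\ref{Lem_nominal}}
The size of a test $a$ in block $b$ is binomial with parameters $n$ and $1-(1-1/m_b)^{\Delta_b}$.
Hence $k(1-e^{-\nu_b/k})\le\Erw[\nu_a]\le\nu_b$ and $\operatorname{Var}\nu_a\le(k/n)\Erw[\nu_a]$.
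Fix $M>0$.
By Chebyshev's inequality, \whp\ $\nu_a=\nu_b+o(1)$ if $\nu_b\le M$, and \whp\ $\nu_a\ge M/2$ if $\nu_b>M$.
Since $f$ is continuous and vanishes at infinity and $M$ is arbitrary, $\Erw|f(\nu_a)-f(\nu_b)|=o(1)$ uniformly in $a$.
Now sum over $a$ and apply Markov's inequality.

\end{document}
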